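# Achievability of Asymptotic Minimax Regret without the Horizon by Adding One Symbol

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized maximum likelihood distribution minimizes the worst-case log-loss regret when the sample size, or horizon, is known. Watanabe and Roos proved that in the multinomial model no horizon-independent strategy comes within $o(1)$ of this regret, and asked about other models. We construct infinite memoryless models on finite alphabets in which such a strategy exists. In fact, every finite-alphabet exponential family, including the multinomial, has an extension with this property that uses one additional symbol. The extension leaves the maximized likelihood of every original sequence unchanged, and it raises the minimax regret by at most any prescribed $\varepsilon>0$ at every horizon. More generally, consider a compact memoryless model whose strictly positive members are dense and whose minimax regret is $\frac k2\ln n+c+o(1)$ for an integer $k\ge1$. We prove that it has such extensions if and only if fixed priors on the model achieve arbitrarily small asymptotic excess regret. We also show that $k+2$ is the smallest alphabet size for which a memoryless model with minimax regret $\frac k2\ln n+O(1)$ can have a horizon-independent asymptotically minimax strategy.

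**Keywords:** universal coding, normalized maximum likelihood, asymptotic minimax regret, unknown horizon, Bayes mixture, Gaussian isoperimetry

## 1. Introduction

For sequences of a given length $n$, the least possible worst-case regret under log-loss is attained by the normalized maximum likelihood (NML) distribution (Shtarkov, 1987). The NML distributions for different lengths are usually not marginals of one another. A predictor that does not know the length must therefore use another strategy (see Grünwald and Roos, 2019, Section 3.2). A strategy is asymptotically minimax if its worst-case regret exceeds that of NML by $o(1)$.

Bayes mixtures are the natural candidates. In the multinomial model, the Jeffreys mixture (Krichevsky and Trofimov, 1981) fails only on sequences near the boundary of the simplex. Xie and Barron (2000) corrected this by adding prior mass that depends on $n$, and Takeuchi and Barron (2024) gave horizon-dependent corrections for general smooth families. Drmota et al. (2020) gave sequential strategies within $O(1)$ of the minimax regret for polytopes in the simplex. Hedayati and Bartlett (2012) and Bartlett et al. (2013) studied when conditional NML is exactly horizon-independent. The one-dimensional exponential families with this property all have continuous sample spaces.

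Watanabe and Roos (2015) proved that no horizon-independent strategy is asymptotically minimax in the multinomial model. They obtained a weaker negative result for more general models and left achievability there open. If a model has finitely many members, their uniform mixture is asymptotically minimax. To our knowledge, no infinite memoryless example on a finite alphabet has been published, and there is a reason to expect none. A horizon-independent asymptotically minimax strategy has no prior mass to spare (Lemma 1), while the boundary of a model needs additional mass. One can justify that mass by adding distributions to the model, but these bring a boundary of their own.

We show that this obstacle can be overcome. We construct models, called *cages*, whose Fisher volume is finite but accumulates quickly enough at their edges that no boundary correction is needed. A cage can imitate a point mass of the prior for as long as we wish, and yet in the limit it contributes its full mass to the NML normalizing sum.

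Our main theorem (Theorem 4) uses cages to characterize the models that become achievable after an arbitrarily small extension by one symbol. It applies to compact models whose strictly positive members are dense and whose minimax regret has the usual parametric expansion. Such extensions exist exactly when fixed priors on the original model come arbitrarily close to asymptotic minimaxity. Every finite-alphabet exponential family meets these conditions (Theorem 6). In particular, the multinomial model is a limit of achievable models, both as a set of distributions and, uniformly in $n$, in minimax regret. The additional symbol cannot be avoided, because no model of full dimension in the simplex is achievable (Theorem 7).

These are existence results. The extended models are not smooth, and we do not claim an efficient algorithm or a rate of convergence.

## 2. Preliminaries

Let $\Delta_m$ be the simplex of distributions on $\{1,\dots,m\}$, where $m\ge2$. A *model* is a nonempty compact set $\Theta\subset\Delta_m$, with $p(x^n|\theta)=\prod_{i=1}^n\theta_{x_i}$. Write

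$$
S_\Theta(x^n)=\max_{\theta\in\Theta}p(x^n|\theta),\qquad C_n(\Theta)=\sum_{x^n}S_\Theta(x^n).
$$

The NML distribution is $S_\Theta/C_n(\Theta)$, and the minimax regret is $\ln C_n(\Theta)$.

A strategy $g$ gives a distribution on the sequences of each length. It is *horizon-independent* if $g(x^n)=\sum_{x_{n+1}}g(x^{n+1})$ for all $x^n$. Its asymptotic excess regret is

$$
e_\Theta(g)=\limsup_{n\to\infty}\left\{\max_{x^n:\,S_\Theta(x^n)>0}\ln\frac{S_\Theta(x^n)}{g(x^n)}-\ln C_n(\Theta)\right\}\ge0 .
$$

We call $\Theta$ *achievable* if $e_\Theta(g)=0$ for some horizon-independent $g$.

For a finite measure $\pi$ on the simplex, let $|\pi|$ be its mass and let $p_\pi(x^n)=\int p(x^n|\theta)\,d\pi(\theta)$. A *prior* has mass one and never depends on $n$, so its Bayes mixture $p_\pi$ is horizon-independent.

For an integer $k\ge1$, put $b_n=(n/2\pi)^{k/2}$. The usual expansion of the minimax regret of a $k$-parameter model (Rissanen, 1996) reads

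$$
C_n(\Theta)=(V+o(1))\,b_n,\qquad 0<V<\infty. \tag{1}
$$

We need a few standard estimates. Let $q(x^n)$ be the type, or empirical distribution, of $x^n$. The method of types and Pinsker's inequality give, for distance measured in $\ell_1$,

$$
\sum_{x^n:\ \operatorname{dist}(q(x^n),\Theta)\ge r}S_\Theta(x^n)\le(n+1)^m e^{-nr^2/2}. \tag{2}
$$

Consequently, if $F_1,\dots,F_L$ are disjoint compact subsets of $\Theta$, then

$$
C_n(\Theta)\ge\sum_{l=1}^L C_n(F_l)-o(1). \tag{3}
$$

A $k$-dimensional *exponential family* consists of the distributions $\theta_x\propto h(x)e^{\eta\cdot T(x)}$ with $\eta\in\mathbb R^k$, where $h>0$ and the points $T(x)$ affinely span $\mathbb R^k$. Its Fisher information $I(\eta)$ is the covariance matrix of $T$. If $|T(x)|\le B$ for all $x$, replacing $\eta$ by $\eta'$ changes each probability by a factor of at most $e^{2B|\eta-\eta'|}$. Hence

$$
I(\eta')\preceq e^{2B|\eta-\eta'|}I(\eta). \tag{4}
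$$

For the model given by a compact box $F$ of parameters $\eta$, it is known that

$$
\liminf_{n\to\infty}\frac{C_n(F)}{b_n}\ge\int_F\sqrt{\det I(\eta)}\,d\eta \tag{5}
$$

(Rissanen, 1996; Grünwald, 2007, Chapter 7; Takeuchi and Barron, 2024, Section IV).

The next lemma identifies the only strategy that can be asymptotically minimax without the horizon. It adapts the marginalization argument of Watanabe and Roos (2015) and is proved in Appendix A.

**Lemma 1** *Let $\mu$ be any weak limit point of the laws of $q(x^n)$ under the NML distributions of $\Theta$. Then $\mu(\Theta)=1$, and every horizon-independent $g$ with $e_\Theta(g)\le\varepsilon$ satisfies $g\ge e^{-\varepsilon}p_\mu$. If $g=p_\pi$, then $\pi\ge e^{-\varepsilon}\mu$. If $\varepsilon=0$, then $g=p_\mu$.*

## 3. Achievability by Horizon-Independent Strategies

We first construct cages and state their regret bound. We then use them to prove the main theorem.

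### 3.1 Cages

Fix $k\ge1$, and let $d=k+1$ and $P=[0,1]^d$. For $u\in P$, arrange the numbers $\min\{u_i,1-u_i\}$ in increasing order as $r_1(u)\le\dots\le r_d(u)$. Define

$$
s(u)=\min_{2\le j\le d}r_j(u)^{\,j-1/4}.
$$

The zero set $Z$ of $s$ is the union of the $(d-2)$-dimensional faces of $P$.

For $0<a\le1$, a *cell* is a maximal closed dyadic cube $Q\subset P$ satisfying

$$
\operatorname{side}(Q)\le a\min_{u\in Q}s(u). \tag{6}
$$

This is a variant of the decomposition of Whitney (1934) in which the cubes shrink faster than their distance from $Z$. Let $W_a$ be the compact set obtained by removing the interiors of all cells from $P$. It contains $\partial P$. Let $A(a)$ be its $k$-dimensional Euclidean area. For $k=1$, the set $W_a$ is a grid in a square whose mesh becomes fine toward the four corners.

**Lemma 2** *The cells have disjoint interiors and form a locally finite cover of $P\setminus Z$. The set $W_a$ is the union of $Z$ and the boundaries of the cells. Moreover, $1/a\le A(a)\le K_d/a$, where $K_d$ depends only on $d$.*

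The proof is in Appendix B.

Now let $\theta^\circ$ be a strictly positive distribution on at least $k+2$ symbols. Choose a statistic $T$ with values in $\mathbb R^d$ that has mean zero and identity covariance under $\theta^\circ$. Put $B=\max_x|T(x)|\ge1$. For $0<D\le1/(2B)$, define

$$
\theta_x(u)\propto\theta^\circ_x\,e^{D\,u\cdot T(x)} .
$$

The model $W=\{\theta(u):u\in W_a\}$ is a *cage* with *base point* $\theta^\circ=\theta(0)\in W$ and *weight* $w=D^kA(a)$. We equip it with the $k$-dimensional volume measure $\sigma$ induced by the Fisher metric $D^2\operatorname{Cov}_{\theta(u)}T$.

If $\theta^\circ$, $T$ and $w$ are fixed and $a\to0$, then $D\to0$ by Lemma 2. The cage shrinks to $\theta^\circ$, and $|\sigma|\to w$ by (4). Thus every neighborhood of $\theta^\circ$ contains cages of any prescribed weight.

**Lemma 3** *For each $w>0$ there is a sequence $\delta_n(w)\to0$, depending only on $k$ and $w$, such that every cage $W$ of weight $w$ satisfies*

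$$
b_n\,p_\sigma(x^n)\ge(1-\delta_n(w))\,S_W(x^n)\quad\text{for all }x^n. \tag{7}
$$

*Every cage also satisfies $\liminf_{n}C_n(W)/b_n\ge|\sigma|$.*

The proof is in Appendix C. Together the two statements show that every cage is achievable, by the mixture with prior $\sigma/|\sigma|$. For the main theorem, it is essential that $\delta_n(w)$ does not depend on the base point or on the size of the cage.

### 3.2 Extensions by One Symbol

We regard $\Delta_m$ as the face $\theta_{m+1}=0$ of $\Delta_{m+1}$, and call a sequence *original* if it does not contain the symbol $m+1$. A model $\Theta$ with $\Theta_0\subset\Theta\subset\Delta_{m+1}$ is an *$\varepsilon$-extension* of $\Theta_0\subset\Delta_m$ if

- $S_\Theta=S_{\Theta_0}$ on all original sequences;
- every member of $\Theta$ is within total variation distance $\varepsilon$ of $\Theta_0$;
- $C_n(\Theta)\le(1+\varepsilon)\,C_n(\Theta_0)$ for every $n$.

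**Theorem 4** *Let $\Theta_0\subset\Delta_m$ be a model whose strictly positive members are dense in it. Suppose that $C_n(\Theta_0)=(V_0+o(1))b_n$ for an integer $k\ge1$ and some $0<V_0<\infty$. Then the following are equivalent.*

*(i) For every $\varepsilon>0$, some prior $\pi$ on $\Theta_0$ satisfies $e_{\Theta_0}(p_\pi)\le\varepsilon$.*

*(ii) For every $\varepsilon>0$, the model $\Theta_0$ has an achievable $\varepsilon$-extension.*

*When they hold, the extensions can be chosen to satisfy (1) with the same $k$.*

**Proof** Assume (i) and fix $\varepsilon>0$. Since $C_n(\Theta_0)\le C_n(\Delta_m)=O(n^{(m-1)/2})$, we have $k+2\le m+1$. Hence $k$-dimensional cages exist in $\Delta_{m+1}$.

*Step 1: corrections by point masses.* Let $\mu$ be given by Lemma 1 for $\Theta_0$, and put $\varepsilon_j=2^{-j}\varepsilon/16$ for $j\ge1$. By that lemma, a prior on $\Theta_0$ with excess regret at most $\varepsilon_j$ has the form $e^{-\varepsilon_j}\mu+\pi_j$, where $\pi_j\ge0$ and $0<|\pi_j|\le\varepsilon_j$. We can therefore choose $N_1<N_2<\cdots$ such that

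$$
S_{\Theta_0}(x^n)\le e^{2\varepsilon_j}V_0\,b_n\{p_\mu(x^n)+p_{\pi_j}(x^n)\}\qquad(N_j\le n<N_{j+1}). \tag{8}
$$

Only finitely many moments of $\pi_j$ occur in (8). By Carathéodory's theorem, we may replace $\pi_j$ by a finitely supported measure on $\Theta_0$ with the same mass and the same values of these moments.

List the atoms of $\pi_1,\pi_2,\dots$ in order. Let the $i$th atom belong to $\pi_{j(i)}$ and have location $\vartheta_i$ and mass $c_i>0$. Set $w_i=2V_0c_i$, so that $\sum_iw_i\le\varepsilon V_0/8$.

*Step 2: times from which the cage bounds are used.* Put $n_1=0$. For $i\ge2$, choose $n_i\ge i$ such that $\delta_n(w_i)\le1/i$ for all $n>n_i$. Then

$$
\bar\delta_n:=\max_{i:\,n_i<n}\delta_n(w_i)\longrightarrow0,
$$

because for any $L$ the first $L$ terms tend to zero and the others are at most $1/L$. Choose $N$ such that $\bar\delta_n\le1/2$ and $C_n(\Theta_0)\ge V_0b_n/2$ for all $n\ge N$. None of these choices depends on where the cages will be placed.

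*Step 3: placing the cages.* For $i=1,2,\dots$ in turn, choose a strictly positive $\vartheta_i'\in\Theta_0$ near $\vartheta_i$ and a small $h_i>0$. Then choose a small cage $W_i$ of weight $w_i$ with base point $((1-h_i)\vartheta'_i,h_i)$, and let $\sigma_i$ be its volume measure. Let $\beta>0$ be the least coordinate of the base point of $W_1$. We require the following.

(a) On $W_i$, we have $\theta_x\le\vartheta'_{i,x}$ for $x\le m$, and $h_i/2<\theta_{m+1}<2h_i$.

(b) We have $|\sigma_i|\le2w_i$, and $p_{\sigma_i}(x^n)\ge V_0c_i\,p(x^n|\vartheta_i)$ for all original sequences with $n<N_{j(i)+1}$.

(c) We have $2h_1\le\varepsilon(m+1)^{-N}$. For $i\ge2$, we have $h_i<h_{i-1}/4$ and $2h_i<\beta^{n_i}$.

Condition (c) only bounds $h_i$ from above, and (a) holds once the cage is small enough. Condition (b) concerns finitely many sequences. It holds by continuity when the cage is close to $\vartheta_i$ and $|\sigma_i|$ is close to $2V_0c_i$.

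Define

$$
\Theta=\Theta_0\cup\bigcup_iW_i,\qquad \nu=V_0\,\mu+\sum_i\sigma_i,\qquad g=\frac{p_\nu}{|\nu|}.
$$

By (a) and (c), the sets in this union are disjoint, and $W_i$ lies within total variation distance $2h_i\le\varepsilon$ of $\Theta_0$. As $h_i\to0$, the set $\Theta$ is compact. By (a), $S_\Theta=S_{\Theta_0}$ on original sequences.

*Step 4: the regret of $g$.* If $x^n$ is original and $N_j\le n<N_{j+1}$, then (8) and (b) give

$$
S_\Theta(x^n)\le e^{2\varepsilon_j}\,b_n\,p_\nu(x^n). \tag{9}
$$

Suppose that $x^n$ is not original. Its maximized likelihood is at least $\beta^n$ and is attained on some cage $W_i$. If $n\le n_i$, the likelihood on $W_i$ would be less than $2h_i<\beta^{n_i}\le\beta^n$. Hence $n>n_i$, and (7) gives

$$
(1-\bar\delta_n)\,S_\Theta(x^n)\le b_n\sum_lp_{\sigma_l}(x^n). \tag{10}
$$

By (9) and (10), the worst-case regret of $g$ is at most $\ln(|\nu|b_n)+o(1)$.

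On the other hand, (3) and Lemma 3 give, for every $L$,

$$
\liminf_{n\to\infty}\frac{C_n(\Theta)}{b_n}\ge V_0+\sum_{i\le L}|\sigma_i| .
$$

The right side tends to $|\nu|$ as $L\to\infty$. Therefore $e_\Theta(g)=0$, and (1) holds with $V=|\nu|$.

Finally, $C_n(\Theta)-C_n(\Theta_0)$ is the sum of $S_\Theta$ over the sequences that are not original. For $n\ge N$, (10) bounds this sum by

$$
2b_n\sum_i|\sigma_i|\le\frac{\varepsilon V_0b_n}{2}\le\varepsilon\,C_n(\Theta_0).
$$

For $n<N$, it is at most $2h_1(m+1)^N\le\varepsilon\le\varepsilon\,C_n(\Theta_0)$. This proves (ii).

*The converse.* Let $\Theta$ be an achievable $\varepsilon$-extension. By Lemma 1, $e_\Theta(p_\mu)=0$ for a prior $\mu$ on $\Theta$. It suffices to find a prior $\pi$ on $\Theta_0$ with $p_\pi\ge p_\mu$ on all original sequences, since then $e_{\Theta_0}(p_\pi)\le\ln(1+\varepsilon)$.

Let $f$ be a polynomial in $\theta_1,\dots,\theta_m$ with nonnegative coefficients. Each monomial is the likelihood of an original sequence, so it has the same maximum on $\Theta$ as on $\Theta_0$. The power $f^r$ has $O(r^m)$ terms, and each of them is at most $\max_{\Theta_0}f^r$ on $\Theta$. Taking $r$th roots and letting $r\to\infty$ shows that $\max_\Theta f\le\max_{\Theta_0}f$. In particular,

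$$
\int f\,d\mu\le\max_{\Theta_0}f. \tag{11}
$$

Fix a finite set $X$ of original sequences. Consider the vectors that are coordinatewise at most $(p_\pi(x))_{x\in X}$ for some prior $\pi$ on $\Theta_0$. They form a closed convex set. A linear functional separating $(p_\mu(x))_{x\in X}$ from this set would have nonnegative coefficients and would contradict (11). Thus a suitable prior exists for each finite $X$. Weak compactness of the set of priors on $\Theta_0$ gives one that works for all original sequences. ■

Achievability is easy to lose again. Add a single new distribution $\theta^*$ to a model with $C_n\to\infty$. By (2), the NML probability of the types near $\theta^*$ tends to zero, so the measure $\mu$ of Lemma 1 vanishes near $\theta^*$. Then $p_\mu$ has linear regret, and the enlarged model is not achievable.

## 4. Exponential Families and the Smallest Alphabet

The hypotheses of Theorem 4 hold for every finite-alphabet exponential family, including its boundary. The prior in the next lemma follows the boundary corrections of Xie and Barron (2000) and Takeuchi and Barron (2024). The proof is in Appendix D.

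**Lemma 5** *Let $\Theta_0\subset\Delta_m$ be the closure of an exponential family of dimension $k\ge1$. Then (1) holds with $V=\int_{\mathbb R^k}\sqrt{\det I(\eta)}\,d\eta$, and $\Theta_0$ satisfies condition (i) of Theorem 4.*

**Theorem 6** *For every $\varepsilon>0$, the closure of every finite-alphabet exponential family of dimension $k\ge1$ has an achievable $\varepsilon$-extension satisfying (1). In particular, this holds for the multinomial model $\Delta_m$, with $k=m-1$.*

**Proof** The members of the family are strictly positive and dense in its closure. Apply Lemma 5 and Theorem 4. ■

This is consistent with the theorem of Watanabe and Roos (2015). Against the multinomial model itself, the strategy $g$ has a positive excess regret of at most $\varepsilon$. The extension raises the minimax regret by enough to absorb that excess, without creating any new excess.

Our last theorem extends their impossibility result to all models of full dimension, and shows that the construction uses as few symbols as possible.

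**Theorem 7** *If a model $\Theta\subset\Delta_m$ satisfies $\limsup_n n^{-(m-1)/2}C_n(\Theta)>0$, then it is not achievable. Consequently, for an integer $k\ge1$, an achievable model on $m$ symbols with $\ln C_n=\frac k2\ln n+O(1)$ exists if and only if $m\ge k+2$.*

**Proof** The case $\Theta=\Delta_m$ is Theorem 2 of Watanabe and Roos (2015), so let $\Theta\ne\Delta_m$. Write $J$ for the Jeffreys prior on $\Delta_m$. By Stirling's formula (Watanabe and Roos, 2015, Lemma 1 and Equation (9)), the ratio

$$
\frac{S_{\Delta_m}(x^n)}{C_n(\Delta_m)\,p_J(x^n)} \tag{12}
$$

is at least $1-o(1)$ uniformly, and it tends to one when all symbol counts tend to infinity. The first property shows that the total variation distance between the multinomial NML and $p_J$ tends to zero. Hence the law of the type under the multinomial NML converges to $J$.

Take a subsequence along which $C_n(\Theta)/C_n(\Delta_m)\to c>0$ and the laws in Lemma 1 converge to $\mu$. Since $S_\Theta\le S_{\Delta_m}$, we have $\mu\le c^{-1}J$. In particular, $\Theta$ meets the interior of the simplex.

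That interior is connected and is not contained in $\Theta$, so it contains a boundary point of $\Theta$. Choose a point outside $\Theta$ close to this boundary point, and let $O$ be the largest open ball about the chosen point that misses $\Theta$. Then $\partial O$ contains a strictly positive $\theta\in\Theta$.

Take sequences with $q(x^n)=\theta+O(1/n)$. For these, $S_\Theta/S_{\Delta_m}\to1$ and (12) tends to one. The Dirichlet posterior of $J$, centered at $\theta$ and scaled by $\sqrt n$, converges to a centered nondegenerate normal law. The scaled ball increases to a half-space bounded by a hyperplane through the origin. Hence the posterior probability of $O$ tends to $1/2$. As $\mu(O)=0$, along the subsequence we obtain

$$
p_\mu(x^n)\le\frac{1/2+o(1)}{c}\,p_J(x^n)=\left(\frac12+o(1)\right)\frac{S_\Theta(x^n)}{C_n(\Theta)} .
$$

Thus $e_\Theta(p_\mu)\ge\ln2$, and $\Theta$ is not achievable by Lemma 1.

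For the second assertion, $C_n(\Theta)\le C_n(\Delta_m)$ excludes $m\le k$, and the first assertion excludes $m=k+1$. For $m\ge k+2$, Lemma 3 shows that any $k$-dimensional cage in $\Delta_m$ is an example. ■

By (5), the first assertion covers every model with nonempty interior in the simplex. Examples are Bernoulli models restricted to an interval, full-dimensional polytopes, and the monotone distributions.

## 5. Conclusions

Asymptotic minimax regret can be attained without the horizon in infinite memoryless models on finite alphabets. This is possible in every dimension $k\ge1$, on $k+2$ symbols and no fewer. Under the hypotheses of Theorem 4, a model can be made achievable by an arbitrarily small extension exactly when its own Bayes mixtures come arbitrarily close to asymptotic minimaxity. Every finite-alphabet exponential family can be extended in this way. The impossibility theorem for the multinomial therefore depends on the fine geometry of the model near its boundary: it does not survive certain perturbations that are arbitrarily small in both total variation and minimax regret.

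We have not determined how quickly the excess regret can tend to zero in an achievable model, or whether the predictions can be computed efficiently. Achievability for Markov sources and for nonparametric classes on countable alphabets is also outside the scope of our results.

## Appendix A. Proof of Lemma 1

**Proof** By (2) and $C_n(\Theta)\ge1$, we have $\mu(\Theta)=1$.

Under NML, conditionally on the type $q$, the first $l$ symbols are a sample without replacement. For fixed $l$, their law differs from $p(\cdot|q)$ by $O(1/n)$, uniformly in $q$. Hence the NML marginal of $x^l$ converges to $p_\mu(x^l)$ along the subsequence defining $\mu$.

Sum the inequality $g(x^n)\ge e^{-\varepsilon-o(1)}S_\Theta(x^n)/C_n(\Theta)$ over the continuations of $x^l$ and pass to the limit. This gives $g(x^l)\ge e^{-\varepsilon}p_\mu(x^l)$. If $\varepsilon=0$, both sides sum to one and must agree.

The inequality extends from cylinder sets to all measurable sets of infinite sequences. Under a Bayes mixture, the limiting type is distributed according to the prior. So $g=p_\pi$ implies $\pi\ge e^{-\varepsilon}\mu$. ■

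## Appendix B. Proof of Lemma 2

**Proof** Every point of $P\setminus Z$ lies in a dyadic cube satisfying (6), and hence in a maximal one. Distinct maximal dyadic cubes have disjoint interiors. This also gives the description of $W_a$.

Each $r_j$ is $1$-Lipschitz in the maximum norm, so $s$ is $d$-Lipschitz. The cube $P$ is not a cell, so every cell $Q$ has a parent, and the parent violates (6). It follows that

$$
a\,s(u)\le(2+2d)\operatorname{side}(Q)\qquad(u\in Q).
$$

This proves local finiteness away from $Z$. Since $Z$ has zero $k$-dimensional area, it also gives

$$
A(a)\le2d\sum_Q\operatorname{side}(Q)^{d-1}\le\frac{4d(d+1)}{a}\sum_{j=2}^d\int_P r_j(u)^{-(j-1/4)}\,du .
$$

The integrals are finite because the set $\{r_j\le r\}$ has volume $O(r^j)$.

All cells have side at most $a$. So almost every line through $P$ parallel to the first axis crosses at least $1/a$ facets, and $A(a)\ge1/a$. ■

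## Appendix C. Proof of Lemma 3

The proof of (7) depends on the position of the likelihood maximizer in the cube $P$. Near $Z$, the large area of the cage suffices. Elsewhere, either a single facet suffices, or several facets contribute and we bound their total by isoperimetry. The last bound is similar in spirit to the area bound of Brendle and Hung (2017) for minimal surfaces through a prescribed point.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $G=\varphi\circ\Phi^{-1}$. The function $G$ is concave, with $G(0)=0$ and $G(p)=G(1-p)$. We use the following case of the inequality of Bakry and Ledoux (1996); see also Bobkov (2003).

*Under the standard Gaussian measure $\gamma$ on $\mathbb R^d$ conditioned on a ball, every Borel set of probability $p$ has boundary measure (outer Minkowski content) at least $G(p)$.*

**Proof** Take any sequence of cages of weight $w$ and any data whose lengths $n$ tend to infinity. To prove (7), it suffices to find a subsequence along which $\liminf b_np_\sigma/S_W\ge1$.

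Work in the coordinates $u$, and put

$$
\ell(u)=\ln p(x^n|\theta(u)),\qquad H(u)=\operatorname{Cov}_{\theta(u)}T,\qquad t=nD^2\le n .
$$

From $2BD\le1$ and (4),

$$
|\nabla\ell|\le n,\qquad\nabla^2\ell=-tH,\qquad H(u')\preceq e^{|u-u'|}H(u). \tag{13}
$$

As $H(0)$ is the identity, the eigenvalues of $H(u)$ lie in $[\Lambda^{-1},\Lambda]$ for $|u|\le3\sqrt d$, where $\Lambda=e^{3\sqrt d}$.

Let $u^*$ maximize $\ell$ on $P$, and let $\hat u$ maximize it on $W_a$. Pass to a subsequence along which $\sqrt t\,|\hat u-u^*|$ and all the numbers $\sqrt t\min\{u_i^*,1-u_i^*\}$ converge in $[0,\infty]$. We may also assume that $u^*\in\partial P$ either always or never. Let $E$ be the set of indices $i$ for which the limit is finite, and let $j=|E|$.

*Case 1: $j\ge2$.* Define a box $U$ as follows. For $i\in E$, its $i$th side is the interval of length $1/n$ at the endpoint of $[0,1]$ nearest to $u_i^*$. For $i\notin E$, it is the interval of length $t^{-1/2}$ centered at $u_i^*$. For large $n$ we have $U\subset P$.

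On $U$, we have $t|u-u^*|^2=O(1)$. The derivative $\partial_i\ell(u^*)$ vanishes unless $u_i^*\in\{0,1\}$, in which case $|u_i-u_i^*|\le1/n$. Hence (13) gives

$$
\ell(u)\ge\ell(u^*)-O(1)\ge\ell(\hat u)-O(1)\qquad(u\in U).
$$

Also $r_j\le1/n$ on $U$, so every cell meeting $U$ has side at most $a\,n^{-(j-1/4)}$. Fix $i\in E$. Almost every segment crossing $U$ parallel to the $i$th axis meets facets perpendicular to that axis in at least $n^{j-5/4}/a-1$ points. For large $n$, the Euclidean area of $W_a\cap U$ is therefore at least

$$
\frac{n^{j-1/4}}{2a}\operatorname{vol}(U)=\frac{n^{-1/4}\,t^{-(d-j)/2}}{2a}\ge\frac{n^{-1/4}\,n^{-(d-2)/2}}{2a}=\frac{n^{1/4-k/2}}{2a}.
$$

The measure $\sigma$ is at least $\Lambda^{-k/2}D^k$ times Euclidean area, and $D^k/a\ge w/K_d$ by Lemma 2. Thus $b_np_\sigma/S_W$ is at least a positive constant times $w\,n^{1/4}$, and tends to infinity.

In the remaining cases $j\le1$, so $t\to\infty$ and $\sqrt t\,r_2(u^*)\to\infty$. We first record an estimate for flat pieces.

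Suppose that $W_a$ contains a flat $k$-dimensional disc with center $\hat u$ and radius $r$, where $r\sqrt t\to\infty$. Shrinking the disc, we may also assume $r\to0$. For $\hat u\pm y$ in the disc, (13) and the arithmetic–geometric mean inequality give

$$
\frac{e^{\ell(\hat u+y)}+e^{\ell(\hat u-y)}}2\ge\exp\left\{\ell(\hat u)-\frac{1+o(1)}2\,t\,y^\top H(\hat u)\,y\right\}.
$$

The Fisher metric on the disc is $(1+o(1))D^2H(\hat u)$. Integrating over the disc yields

$$
p_\sigma(x^n)\ge(1-o(1))\,D^k(2\pi/t)^{k/2}e^{\ell(\hat u)}=(1-o(1))\,S_W(x^n)/b_n . \tag{14}
$$

*Case 2: $j\le1$ and $u^*\in\partial P$.* Since $\partial P\subset W_a$ and $\ell$ is strictly concave, $\hat u=u^*$. A facet of $P$ contains the disc of radius $r_2(u^*)$ about this point, so (14) applies.

*Case 3: $j\le1$, $u^*\notin\partial P$ and $\sqrt t\,|\hat u-u^*|\to\infty$.* Here $\nabla\ell(u^*)=0$ and $u^*\notin W_a$, so $u^*$ is interior to a cell $Q$. The convex set $\{u\in\mathbb R^d:\ell(u)>\ell(\hat u)\}$ contains $u^*$ and misses $\partial Q$. It is therefore contained in $Q$.

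Put $\xi=\nabla\ell(\hat u)/(\Lambda t)$. The bounds on the Hessian give

$$
\Lambda^{-2}|\hat u-u^*|\le|\xi|\le\sqrt d .
$$

For $|y-\xi|<|\xi|$, they also give

$$
\ell(\hat u+y)\ge\ell(\hat u)+\Lambda t\left(\xi\cdot y-|y|^2/2\right)>\ell(\hat u).
$$

So $Q$ contains a ball of radius $|\xi|$ whose boundary passes through $\hat u$. Since $\hat u\in W_a$, this point lies on a facet of $Q$, and the ball is tangent to that facet at $\hat u$. Because $Q$ is a cube, the orthogonal projection of the ball onto the hyperplane of the facet lies in the facet. This projection is a disc of radius $|\xi|$ about $\hat u$, so (14) applies.

*Case 4: $j\le1$, $u^*\notin\partial P$ and $\sqrt t\,|\hat u-u^*|$ is bounded.* Use the coordinates $y=\sqrt t\,H(u^*)^{1/2}(u-u^*)$. Let $\widetilde W$ and $\hat y$ be the images of $W_a$ and $\hat u$. Passing to a further subsequence, assume $|\hat y|\to\rho$. On each fixed ball $B_R=\{|y|<R\}$, (13) and $\nabla\ell(u^*)=0$ give

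$$
\ell=\ell(u^*)-|y|^2/2+o(1),\qquad d\sigma=(1+o(1))\,n^{-k/2}\,d\mathcal A, \tag{15}
$$

where $\mathcal A$ is $k$-dimensional Euclidean area in the coordinates $y$.

For large $n$, the closure of $B_R$ misses the image of $Z$ and meets at most one of the hyperplanes bounding the image of $P$. Thus $\widetilde W$ cuts $B_R$ into finitely many open convex pieces. These come from the cells and, possibly, from a half-space outside $P$.

No piece contains $\hat y$, so each lies in a half-space whose boundary passes through $\hat y$. Hence, for large $n$, the probabilities $p_l$ of the pieces under $\gamma(\cdot\,|B_R)$ satisfy

$$
\sum_lp_l=1,\qquad p_l\le\bar p:=\frac{\Phi(\rho+1/R)}{\gamma(B_R)} .
$$

Take $R$ large enough that $1/2<\bar p<1$. Concavity and symmetry of $G$ imply

$$
\sum_lG(p_l)\ge G(\bar p)\sum_l\min\left\{1,\frac{p_l}{1-\bar p}\right\}\ge2G(\bar p).
$$

The last step is immediate if at least two of the $p_l$ are $1-\bar p$ or more. If exactly one is, the others sum to at least $1-\bar p$. If none is, the sum of the minima equals $1/(1-\bar p)>2$.

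Almost every point of $\widetilde W\cap B_R$ borders at most two pieces. Applying the isoperimetric inequality to each piece and summing, we obtain

$$
(2\pi)^{-d/2}\int_{\widetilde W\cap B_R}e^{-|y|^2/2}\,d\mathcal A\ge\gamma(B_R)\,G(\bar p).
$$

By (15), $S_W(x^n)=e^{\ell(u^*)-\rho^2/2+o(1)}$. Since $d=k+1$, it follows that

$$
\liminf\frac{b_n\,p_\sigma(x^n)}{S_W(x^n)}\ge\frac{\gamma(B_R)\,G(\bar p)}{\varphi(\rho)} .
$$

The right side tends to one as $R\to\infty$. This completes the proof of (7).

For the last assertion of the lemma, fix a cage and choose finitely many facets of cells that carry all but an arbitrarily small part of $\sigma$. Subdivide them into $k$-dimensional faces of a common dyadic grid, and shrink each distinct face slightly. The resulting sets are disjoint, and each is a compact parameter box in a $k$-dimensional exponential family. Now (3) and (5) give $\liminf_nC_n(W)/b_n\ge|\sigma|$. ■

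## Appendix D. Proof of Lemma 5

We use the error bound of Hoffman (1952): the distance from a point to the solution set of a feasible finite system of linear equations and inequalities is at most a constant times the largest violation at that point. The constant depends only on the coefficient matrix. All constants below depend only on the family.

**Proof** Let $d\sigma=\sqrt{\det I(\eta)}\,d\eta$ and $V=|\sigma|$. By the Cauchy–Binet formula, $\det I$ is a linear combination of the products $\theta_{x_0}\cdots\theta_{x_k}$ for which $T(x_0),\dots,T(x_k)$ are affinely independent. The logarithms of the ratios of these probabilities determine $\eta$ by an affine map. So one factor of each product is $O(e^{-c|\eta|})$ for some $c>0$, and $V<\infty$.

Let $N=2^j$ with $N/2<n\le N$. We first allow positive real counts $v_x$ with sum $n$, and write $\ell(\eta)=\sum_xv_x\ln\theta_x(\eta)$. Then $\ell$ has a maximizer $\hat\eta$, and $\hat\theta=\theta(\hat\eta)$ satisfies

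$$
\ell(\hat\eta)-\ell(\eta)=n\operatorname{KL}(\hat\theta\,\|\,\theta(\eta)),\qquad\nabla\ell(\eta)=n\,(\mathbb E_{\hat\theta}T-\mathbb E_{\theta(\eta)}T).
$$

Consider the following system in $(\eta,z)\in\mathbb R^{k+1}$:

$$
\ln h(x)+\eta\cdot T(x)+z\ \begin{cases}=\ln\hat\theta_x&\text{if }\hat\theta_x\ge N^{-2},\\ \le-2\ln N&\text{otherwise.}\end{cases}
$$

It is feasible, since $\hat\eta$ with its normalizing constant solves it. Its violation at the origin is $O(\ln N)$, and only finitely many coefficient matrices occur. It therefore has a solution $(\eta',z')$ with $|\eta'|\le K\ln N$ for a constant $K$.

The normalizing sum of this solution is $1+O(N^{-2})$. So $\theta'=\theta(\eta')$ satisfies $\theta'_x=(1+O(N^{-2}))\hat\theta_x$ when $\hat\theta_x\ge N^{-2}$. Its other coordinates lie between $N^{-O(1)}$ and $O(N^{-2})$. It follows that

$$
\ell(\eta')\ge\ell(\hat\eta)-O\!\left(\frac{\ln N}{N}\right),\qquad|\nabla\ell(\eta')|=O(1/N). \tag{16}
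$$

Let $\lambda(\eta)$ be the least eigenvalue of $I(\eta)$. Suppose first that $\lambda(\eta')\ge N^{-1/2}$. On the ball of radius $N^{-1/8}$ about $\eta'$, (4) gives $I=(1+o(1))I(\eta')$. In the metric $nI(\eta')$, this ball contains a concentric ball whose radius tends to infinity. Pairing $\eta'+y$ with $\eta'-y$, as in (14), and using (16), we get

$$
b_n\int e^{\ell}\,d\sigma\ge(1-o(1))\,e^{\ell(\hat\eta)}. \tag{17}
$$

For the other case, cover the set $\{\eta:|\eta|\le K\ln N,\ \lambda(\eta)<N^{-1/2}\}$ by $O(j^k)$ unit cubes that meet it. On each cube, $I$ is constant up to bounded factors by (4). Its eigenvalues there are $O(1)$, and one of them is $O(N^{-1/2})$. Each cube therefore contains a net with $O(N^{(k-1)/2+1/4})$ points and with mesh $O(1)$ in the metric $NI$.

Let $\mathcal N_j$ be the union of these nets. It does not depend on the counts. If $\lambda(\eta')<N^{-1/2}$, then (16) and Taylor's theorem give a point $\eta''\in\mathcal N_j$ with

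$$
\ell(\eta'')\ge\ell(\hat\eta)-O(1). \tag{18}
$$

Let $\pi_j$ assign mass $jN^{-k/2}$ to each point of $\mathcal N_j$. Then $|\pi_j|=O(j^{k+1}2^{-j/4})$, which is summable. For fixed $L$, put $\nu_L=\sigma+\sum_{j\ge L}\pi_j$. The factor $j$ eventually exceeds the constant lost in (18). So (17) and (18) give

$$
e^{\ell(\eta)}\le(1+o(1))\,b_n\int e^\ell\,d\nu_L
$$

uniformly in $\eta$ and in the counts. By continuity and dominated convergence, this remains true when some counts are zero. Taking the supremum over $\eta$, we obtain $S_{\Theta_0}\le(1+o(1))\,b_n\,p_{\nu_L}$ on all sequences.

Summing over sequences and letting $L\to\infty$ gives $\limsup_nC_n(\Theta_0)/b_n\le V$, and (5) gives the matching lower bound. Thus (1) holds. The prior $\nu_L/|\nu_L|$ has excess regret at most $\ln(|\nu_L|/V)$, which tends to zero as $L\to\infty$. ■
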